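\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\title{Lower bounds on the number of random permutations in nonparametric combination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pb}{\bar{\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}
\maketitle

\begin{abstract}
\noindent A permutation test keeps its level when the group is replaced by the identity and $w-1$ random permutations. For a fixed test statistic, the error this causes in the \emph{p}-value does not grow with the dimension of the data. We show that the latter property fails for nonparametric combination, in which $L$ permutation \emph{p}-values are combined and the result is calibrated with the same permutations. For one-sided tests of $L$ independent normal features on $n$ subjects, we find the limiting power against a small common shift as $n,L,w\to\infty$ at arbitrary relative rates. With Fisher's combining function, the efficiency relative to the whole group is $1/\{1+cL/(nw)\}$, where $c\approx0.355$. So $nw/L\to\infty$ is necessary and sufficient for full power. If $nw/L\to0$, there are alternatives that the whole group detects with probability tending to one, while the random \emph{p}-value asymptotically depends on the permutations only. For every large finite group we construct data for which this happens even when all but three elements of the group are drawn. With such data, the Benjamini--Hochberg procedure can have false discovery rate close to one on independent data sets that share their permutations.
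\end{abstract}

\section{Introduction}

Permutation methods are seldom carried out with the whole permutation group. \citet{hg} prove that a random sample from the group gives an exact test, provided that the identity is included. They point out that the same reasoning covers multiple testing methods, so that demanding procedures can be run with, say, 100 permutations. They also suggest that results on consistency, known for the whole group, may extend to random permutations.

For one fixed test statistic it is well understood what is lost by sampling. The random \emph{p}-value is within order $w^{-1/2}$ of the whole-group \emph{p}-value, where $w$ is the number of permutations, and there are bounds on the power loss that involve only $w$ and the level \citep{dwass,jockel}. Recent refinements concern the non-monotonicity of the power in $w$ \citep{cha}, non-uniform sampling \citep{kimkim} and the gain from using a well-chosen subgroup \citep{kh,koning}.

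Many methods use their permutations twice, however. The standard example is nonparametric combination \citep{ps}. Each of $L$ features receives a permutation \emph{p}-value, these are combined, usually with Fisher's function, and the combination is compared with its values under the same permutations. The proof of exactness is unaffected by this double use. The bounds on the power loss no longer apply, because the statistic now depends on the sample of permutations. It is known that the minimum of $L$ permutation \emph{p}-values requires many permutations, since no \emph{p}-value is below $1/w$ \citep{ge}. Fisher's function accumulates weak evidence and has no need of small \emph{p}-values, and we know of no lower bound for it that grows with $L$.

In this paper we give two such bounds. The first is sharp and concerns independent normal features in the one-sample and two-sample problems with $n$ subjects. Sampling the permutations inflates the variance of the combined statistic by a factor that is asymptotically $1+cL/(nw)$, and $w$ must be large compared with $L/n$ to recover the power of the whole group. When $w$ is small compared with $L/n$, the test remains valid, but against weak signals it is decided by the random number generator. For sign flips, it then rejects when unusually many minus signs have been drawn. The second bound concerns the worst case over the distribution of the data. There even sampling almost the entire group is not enough. Thus the extension from groups to random permutations, which is complete for the level, cannot be made for consistency.

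The closest earlier result that we know of is due to \citet{bates}. They show that Fisher's statistic has an inflated variance when conformal \emph{p}-values share a calibration sample, so that the chi-squared critical value is invalid. In our notation their factor is $1+L/w$. In our setting no data are shared between the features, the test is valid, and the size of the effect depends on the geometry of the group, which produces the factor $n$. The loss also differs from that in \citet{koning}, which comes from signal entering the permutation distribution and is present for the whole group as well.

Section \ref{sec:def} defines the tests. The limiting power for normal data is derived in section \ref{sec:normal}, and the worst-case construction is given in section \ref{sec:groups}. Section \ref{sec:app} applies that construction to false discovery rate control.

\section{Fixed and combined statistics}\label{sec:def}

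Here we recall the tests and explain why the combined test behaves differently.

\subsection{A fixed statistic}

Let $G$ be a finite group of transformations of a sample space $\mathcal X$ and let $T:\mathcal X\to\mathbb R$. As in \citet{hg}, let $G'=(g_1,\dots,g_w)$ be independent of the data, with $g_1=id$. The other entries are drawn uniformly, either with replacement from $G$ or without replacement from $G\setminus\{id\}$. The whole-group \emph{p}-value is
$$u(X)=\#\{g\in G:T(gX)\ge T(X)\}/\#G.$$
If the law of $X$ is invariant under $G$, then $\PP\{u(X)\le\delta\}\le\delta$ for all $\delta\ge0$. The random version is $B/w$, where $B=\#\{j:T(g_jX)\ge T(X)\}$. Under sampling with replacement, $B-1$ is $\Bin(w-1,u)$ given $X$. Hence, for every distribution of the data,
\begin{equation}\label{eq:fixed}
\EE(B/w-u)^2\le 1/w .
\end{equation}

\subsection{Nonparametric combination}

Now let the data consist of features $X_1,\dots,X_L\in\mathcal X$. The null hypothesis is that $(gX_1,\dots,gX_L)$ has the same law for all $g\in G$.

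\begin{definition}\label{def:npc}
Let $\psi:(0,1]\to\mathbb R$. For $1\le j\le w$ and $1\le l\le L$ put
$$P_{jl}=\frac1w\#\{k:T(g_kX_l)\ge T(g_jX_l)\},\qquad Q_j=\sum_{l=1}^L\psi(P_{jl}).$$
The combined \emph{p}-value is $p=\#\{j:Q_j\ge Q_1\}/w$. We write $p_G$ for the value obtained when $G'$ lists the whole group.
\end{definition}

Let $h$ be uniform on $G$ and independent. Then $(g_1h,\dots,g_wh)$ is exchangeable, and under the null hypothesis applying $h$ to the data does not change their law. So $Q_1,\dots,Q_w$ are exchangeable and $\PP(p\le\alpha)\le\alpha$. Equality holds if $\alpha w$ is an integer and there are no ties. This is the principle of \citet{hg}.

Suppose that the features are independent and identically distributed. Given $G'$, each $Q_j$ is then a sum of $L$ independent terms. Under the null hypothesis their mean is
$$b_j=\EE\{\psi(P_{j1})\mid G'\}.$$
If $G'$ is a group, the $b_j$ are equal by symmetry. For a random sample they generally differ a little. These differences are multiplied by $L$, whereas the fluctuations due to the data are of order $\sqrt L$. All our results come from studying the $b_j$.

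\section{Normal data}\label{sec:normal}

In this section $\mathcal X=\mathbb R^n$, sampling is with replacement and $T(x)=\ip ex$. We consider two designs.
\begin{itemize}
\item \emph{One sample:} $e=n^{-1/2}(1,\dots,1)$ and $G$ is the group of sign flips.
\item \emph{Two samples:} $n$ is even, $e=n^{-1/2}(1,\dots,1,-1,\dots,-1)$ with $n/2$ entries of each sign, and $G$ is the group of permutations of the coordinates.
\end{itemize}
The features are independent $N(\mu e,I_n)$ vectors. The null hypothesis holds when $\mu=0$.

\subsection{Limiting power}

We allow any smooth combining function that gives extra weight to small \emph{p}-values and is no steeper near zero than Fisher's function $\psi(y)=-\log y$.

\begin{condition}\label{cond}
The function $\psi$ is twice continuously differentiable, nonincreasing, convex and not affine, and $y|\psi'(y)|+y^2|\psi''(y)|$ is bounded. It is scaled so that $\Var\psi(U)=1$ for $U$ uniform on $(0,1)$.
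\end{condition}

The scaling does not affect the test. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, $\Pb=1-\Phi$ and $z_\alpha=\Pb^{-1}(\alpha)$. For standard normal $Z$ define
$$c_1=\EE\{-\psi'(\Pb(Z))\phi(Z)\},\qquad c_2=\EE\{-\psi'(\Pb(Z))Z\phi(Z)\}.$$
Both are positive, since $z\mapsto-\psi'(\Pb(z))$ is nonnegative, nondecreasing and not constant. Integration by parts gives $c_1=\EE\{Z\psi(\Pb(Z))\}$. For Fisher's function, $c_1\approx0.903$ and $c_2^2\approx0.355$.

\begin{theorem}\label{thm:normal}
Consider either design and assume condition \ref{cond}. Fix $\alpha\in(0,1)$. Let $n,L,w\to\infty$, at any relative rates, and let $0\le\mu\to0$.
\begin{enumerate}
\item[(a)] The test with random transformations satisfies
$$\PP(p\le\alpha)-\Phi\Bigg(\frac{c_1\mu\sqrt L}{\sqrt{1+c_2^2L/(nw)}}-z_\alpha\Bigg)\to0.$$
\item[(b)] The test with the whole group satisfies $\PP(p_G\le\alpha)-\Phi(c_1\mu\sqrt L-z_\alpha)\to0$.
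\item[(c)] If $nw/L\to0$ and $\mu^2nw\to0$, then $p-\Phi(A)\to0$ in probability, where
$$A=\sqrt{n/w}\,\sum_{j=2}^w\ip{e}{g_je}.$$
\end{enumerate}
\end{theorem}

Take $\mu=\eta/\sqrt L$ with $\eta>0$ fixed. Then the two tests have the same limiting power if and only if $nw/L\to\infty$. Next suppose that $nw/L\to0$ and take $\mu=(nwL)^{-1/4}$. Then the power of the whole-group test tends to $1$ and that of the random test tends to $\alpha$. Part (c) also applies, and $A$ does not involve the data. In the one-sample design, $A$ is the sum of all sampled signs divided by $\sqrt{nw}$. So $p$ is asymptotically the \emph{p}-value of a sign test applied to the random number generator.

To indicate the scale, insert $n=20$, $L=20000$, $w=100$ and $\alpha=0.05$ in the limiting formulas for Fisher's function. A shift for which (b) gives power $0.80$ has power $0.32$ according to (a).

The main step of the proof is a linear approximation of $b_1$ with error $o((nw)^{-1/2})$. A Taylor expansion in the correlations between the $T(g_jX)$ is not available for this, since their covariance matrix is singular when $w>n$.

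\subsection{Averaging over the symmetries of the design}\label{sec:sym}

In sections \ref{sec:sym} and \ref{sec:mean}, $X$ is a single $N(0,I_n)$ feature, $Z=\ip eX$ and $u=u(X)$. Both $n$ and $w$ are large, and $C$ denotes constants that depend at most on $\psi$.

We have $T(gx)=\ip{g^{-1}e}x$. Let $\Omega=Ge$ and $v_j=g_j^{-1}e$, so that $v_1=e$ and $v_2,\dots,v_w$ are independent and uniform on $\Omega$. Let $v$ be uniform on $\Omega$, write $\EE_v$ for averaging over $v$ only, and put $\rho=\ip ve$. For $v',v''\in\Omega$, the variable $\ip v{v'}$ has the law of $\rho$, which has mean zero, and
\begin{equation}\label{eq:rho}
\EE_v\ip v{v'}\ip v{v''}=\ip{v'}{v''}/n_*,\qquad \PP(|\rho|>t)\le2\exp(-nt^2/4).
\end{equation}
Here $n_*=n$ for one sample and $n_*=n-1$ for two samples. The tail bound is the inequality of \citet{hoeffding63}.

Let $\Pi$ be the group of coordinate permutations that fix $e$, that is, $S_n$ or $S_{n/2}\times S_{n/2}$. It acts on $\mathbb R^n$ and on $L^2(\Omega)$. Suppose that $x,y$ lie in one of these spaces and are orthogonal to its $\Pi$-invariant elements. Then, for $\pi$ uniform on $\Pi$,
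\begin{equation}\label{eq:schur}
\EE_\pi\ip x{\pi y}=0,\qquad\EE_\pi\ip x{\pi y}^2\le\frac3n\|x\|^2\|y\|^2 .
\end{equation}
Indeed, both spaces embed in the functions on $\{-1,1\}^n$. The irreducible components of $S_k$ acting on the functions on $\{-1,1\}^k$ correspond to partitions with at most two rows. For $k\ge5$ the nontrivial ones have dimension at least $k-1$ \citep[see][]{diaconis}. So every nontrivial component for $\Pi$ has dimension $d\ge n/2-1$. By Schur's orthogonality relations, inequivalent components give uncorrelated contributions to $\ip x{\pi y}$. The copies of one component, with projections $x_i,y_i$, contribute
$$d^{-1}\sum_{i,i'}\ip{x_i}{x_{i'}}\ip{y_i}{y_{i'}}\le d^{-1}\sum_i\|x_i\|^2\sum_i\|y_i\|^2$$
to the second moment, and \eqref{eq:schur} follows. This use of large dimensions is familiar from \citet{gowers}.

Define
$$I_X(v)=\one\{\ip vX\ge Z\},\qquad\bar I_X(v)=\EE_\pi I_X(\pi v),\qquad V=\EE_v\{\bar I_X(v)-u\}^2 .$$
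Both $I_X$ and $\bar I_X$ have mean $u$ on $\Omega$, so $V\le u$. The quantities $Z$, $u$ and $V$ are unchanged when $X$ is replaced by $\pi X$. The following estimate will control the singularity of $\psi$ at zero.

\begin{lemma}\label{lem:V}
We have $\EE\{u-\Pb(Z)\}^2\le C/n$, and for all $\delta\in(0,1]$,
$$\EE(V\one\{u\le\delta\})\le\min\{\delta^2,\;C\delta^{3/2}/n\}.$$
\end{lemma}

\begin{proof}
Fix $v$ with $|\rho|\le0.1$ and write $v=\rho e+(1-\rho^2)^{1/2}y$. The unit vector $y$ is orthogonal to $e$ and, for two samples, to the constant vector. Hence it is orthogonal to all $\Pi$-invariant vectors. With $\lambda=\{(1-\rho)/(1+\rho)\}^{1/2}$,
$$I_X(\pi v)=\one\{\ip{\pi y}X\ge\lambda Z\}.$$
The variables $\ip{\pi y}X$ are standard normal and jointly independent of $Z$. Thus $\EE\{\bar I_X(v)\mid Z\}=\Pb(\lambda Z)$. Let $\gamma_d$ be the coefficients of $s\mapsto\one\{s\ge\lambda Z\}$ in the orthonormal Hermite basis. Mehler's formula and \eqref{eq:schur} give
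$$\Var\{\bar I_X(v)\mid Z\}=\sum_{d\ge1}\gamma_d^2\,\EE_\pi\ip y{\pi y}^d\le\frac3n\Pb(\lambda Z),$$
because the term $d=1$ vanishes and $|\ip y{\pi y}|\le1$.

Put $Z_+=\max(Z,0)$. Since $\lambda^2\ge9/11$,
$$\Pb(\lambda Z)\le\exp(-0.4Z_+^2),\qquad\{\Pb(\lambda Z)-\Pb(Z)\}^2\le C\rho^2\exp(-0.4Z_+^2).$$
Also $\EE_v\{\bar I_X(v)-\Pb(Z)\}^2=V+\{u-\Pb(Z)\}^2$. Averaging over $v$ and using \eqref{eq:rho}, we obtain
\begin{equation}\label{eq:W}
\EE\big[V+\{u-\Pb(Z)\}^2\mid Z\big]\le\frac Cn\exp(-0.4Z_+^2)+2\exp(-n/400).
\end{equation}
This proves the first claim and shows that $\EE V\le C/n$.

We next show that a small $u$ forces a large $Z$. We use Kolmogorov's lower bound \citep[Lemma 8.1]{lt}: for every $\gamma>0$ there are $K,\epsilon>0$ such that a sum of independent centred variables, each bounded by $a$ and with total variance $s^2$, exceeds $z$ with probability at least $\exp\{-(1+\gamma)z^2/(2s^2)\}$ whenever $z\ge Ks$ and $za\le\epsilon s^2$.

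Let $\mathcal E$ be the event that $Z\le\log n$, that all coordinates of $X$ are at most $\log n$ in absolute value, and that both $\|X\|^2/n$ and the sample variance of the coordinates lie in $[0.99,1.01]$. Its complement has probability at most $Cn^{-4}$. Fix $X\in\mathcal E$.

For one sample, $\ip vX$ is a sum of independent symmetric terms bounded by $n^{-1/2}\log n$, with $s^2\in[0.99,1.01]$. For two samples, generate $v$ by pairing the coordinates uniformly at random and giving each pair opposite signs, independently between pairs. Given the pairing, $\ip vX$ is a sum of independent symmetric terms bounded by $2n^{-1/2}\log n$. Its variance $s^2$ is at most $2.02$, and the mean of $s^2$ over pairings is the sample variance. So $s^2\ge0.9$ with probability at least $0.04$.

In both designs, Kolmogorov's bound with $\gamma=0.08$, together with monotonicity in $z$ for bounded $z$, gives a constant $c_0>0$ such that
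$$u\ge c_0\exp(-0.6Z_+^2)\quad\text{on }\mathcal E .$$
Let $\delta<c_0$ and define $z>0$ by $c_0\exp(-0.6z^2)=\delta$. On $\mathcal E$, the inequality $u\le\delta$ implies $Z\ge z$. By \eqref{eq:W},
$$\EE(V\one\{u\le\delta\})\le\frac Cn\exp(-0.9z^2)+Cn^{-4}\le\frac{C\delta^{3/2}}n+Cn^{-4}.$$
The last term can be absorbed in the first if $\delta\ge n^{-2}$. The bound $\delta^2$ always holds, as $V\le u$ and $\PP(u\le\delta)\le\delta$, and it is at most $\delta^{3/2}/n$ if $\delta<n^{-2}$. The case $\delta\ge c_0$ follows from $\EE V\le C/n$.
\end{proof}

\subsection{The mean given the transformations}\label{sec:mean}

Put $A_j=\sqrt{n/w}\sum_{k\ne j}\ip{v_j}{v_k}$, so that $A_1=A$, and let $\bar b=\EE b_1$.

\begin{lemma}\label{lem:b}
As $n,w\to\infty$, for each fixed $j$,
$$\EE\big\{\sqrt{nw}\,(b_j-\bar b)+c_2A_j\big\}^2\to0 .$$
\end{lemma}

\begin{proof}
The elements $g_kg_j^{-1}$, $k\ne j$, are independent and uniform, and $g_jX$ has the law of $X$ given $G'$. So it suffices to take $j=1$.

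Write $\psi_k=\psi(k/w)$ and let $\Delta$ be the forward difference in $k$. By condition \ref{cond}, $|\Delta\psi_k|\le C/k$ and $|\Delta^2\psi_k|\le C/k^2$. For positive integers $i$ we also have
\begin{equation}\label{eq:bin}
\EE\{1+\Bin(N,u)\}^{-i}\le\min\big[1,\;i!\,\{(N+1)u\}^{-i}\big],
\end{equation}
which follows from $(1+k)^{-i}\le i!/\{(k+1)\cdots(k+i)\}$.

Given $X$, the indicators $I_X(v_2),\dots,I_X(v_w)$ are independent with mean $u$, and $wP_{11}$ is one plus their sum. The multilinear expansion in these indicators is
$$\psi(P_{11})=\sum_{J\subseteq\{2,\dots,w\}}\beta_{\#J}(u)\prod_{k\in J}\{I_X(v_k)-u\},\qquad\beta_d(u)=\EE\,\Delta^d\psi_{1+\Bin(w-1-d,u)}.$$
Integrating over $X$ gives $b_1=\sum_Jb^J$, the orthogonal decomposition of \citet{hoeffding48}, with $b^\emptyset=\bar b$.

\medskip\noindent\emph{Terms with $\#J\ge2$.}
Let $X'$ be an independent copy of $X$, and mark the corresponding quantities with a prime. Put $q=u(1-u)$ and $K=\Cov_v\{I_X(v),I_{X'}(v)\}$. For $\#J=d$ we have $\EE(b^J)^2=\EE\{\beta_d(u)\beta_d(u')K^d\}$. Since $|K|\le(qq')^{1/2}$, the Cauchy--Schwarz inequality gives
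$$\sum_{\#J\ge2}\EE(b^J)^2\le\EE(K^2DD'),\qquad D^2=\sum_{d\ge2}\binom{w-1}d\beta_d(u)^2q^{d-2},$$
with $D\ge0$. Now $\binom{w-1}d\le w^2\binom{w-3}{d-2}$. By Parseval's identity for the second difference, and by \eqref{eq:bin},
$$D^2\le w^2\,\EE\big\{(\Delta^2\psi_{1+\Bin(w-3,u)})^2\mid u\big\}\le\frac{Cw^2}{(1+wu)^4}.$$

Split $I_X-u$ into its $\Pi$-invariant part $\bar I_X-u$ and the orthogonal remainder, whose squared norms are $V$ and at most $u$. Do the same for $X'$. We may replace $X'$ by $\pi X'$, which leaves its law and $D'$ unchanged. By \eqref{eq:schur}, the average of $K^2$ over $\pi$ is at most $VV'+3uu'/n$. Therefore
$$\EE(K^2DD')\le\{\EE(VD)\}^2+\frac3n\{\EE(uD)\}^2 .$$
Here $\EE(uD)\le C\,\EE(1+wu)^{-1}\le Cw^{-1}\log w$. The geometric mean of the two bounds in lemma \ref{lem:V} is $C\delta^{7/4}n^{-1/2}$. Apply this on $\{u\le1/w\}$ and on the dyadic ranges $\{\delta/2<u\le\delta\}$ with $\delta\ge1/w$, where $D\le C/(w\delta^2)$. Summing gives $\EE(VD)\le Cw^{-3/4}n^{-1/2}$. Consequently
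$$\sum_{\#J\ge2}\EE(b^J)^2\le Cw^{-3/2}n^{-1}=o\big((nw)^{-1}\big).$$

\medskip\noindent\emph{Terms with $\#J=1$.}
Let $a(u)=-w\beta_1(u)$. By the $\Pi$-invariance of the law of $X$, these terms sum to $-w^{-1}\sum_{k\ge2}\xi(v_k)$, where
$$\xi(v)=\EE_X\big[a(u)\{\bar I_X(v)-u\}\big].$$
Both $\xi$ and $\rho$ have mean zero on $\Omega$. It remains to prove that
\begin{equation}\label{eq:xi}
\sqrt n\,\|\xi-c_2\rho\|\to0
\end{equation}
in the norm of $L^2(\Omega)$.

By \eqref{eq:bin}, $0\le a(u)\le C/u$. Fix $\delta\in(0,1)$. The mean value theorem and the law of large numbers show that $a\to-\psi'$ uniformly on $[\delta,1]$, with uniform integrability supplied by \eqref{eq:bin} for $i=2$. Let $\xi_\delta$ be defined as $\xi$, with $a(u)$ replaced by
$$a_\delta(Z)=-\psi'\big(\max\{\Pb(Z),\delta\}\big).$$
Minkowski's inequality gives $\|\xi-\xi_\delta\|\le\EE\{|a(u)-a_\delta(Z)|V^{1/2}\}$.

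On $\{u>\delta\}$ the first factor is bounded, and it tends to zero in probability by the first part of lemma \ref{lem:V}. As $\EE V\le C/n$, this event contributes $o(n^{-1/2})$. On $\{u\le\delta\}$ the first factor is at most $C/u$. Lemma \ref{lem:V} and the Cauchy--Schwarz inequality give $\EE(V^{1/2}\one\{u\le t\})\le Ct^{5/4}n^{-1/2}$. Summing over $t=\delta,\delta/2,\dots$ we find
$$\limsup\sqrt n\,\|\xi-\xi_\delta\|\le C\delta^{1/4}.$$

Finally, $\xi_\delta(v)=H_\delta(\rho)-\EE_vH_\delta(\rho)$ for a bounded function $H_\delta$. For $|\rho|\le0.1$ it equals $\EE\{a_\delta(Z)\Pb(\lambda Z)\}$, with $\lambda$ as in the proof of lemma \ref{lem:V}. This expression is smooth in $\rho$ and does not involve $n$ or $w$. Its derivative at zero is $H_\delta'(0)=\EE\{a_\delta(Z)Z\phi(Z)\}$. By Taylor's theorem and \eqref{eq:rho}, $\|\xi_\delta-H_\delta'(0)\rho\|=O(1/n)$ for fixed $\delta$. By dominated convergence $H'_\delta(0)\to c_2$ as $\delta\downarrow0$. This proves \eqref{eq:xi}.
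\end{proof}

\subsection{Proof of theorem \ref{thm:normal}}

\begin{proof}
For $j=1,2,3$ put $f_j=\psi(P_{j1})$ and $Z_j=\ip{v_j}{X_1}$. First let $\mu=0$. Each $P_{j1}$ is stochastically at least as large as a uniform variable, and $|\psi(y)|\le C(1-\log y)$. So all moments of $f_j$ are bounded. By \eqref{eq:fixed} and lemma \ref{lem:V}, $f_j-\psi(\Pb(Z_j))$ tends to zero in probability, and hence in all moments.

The likelihood ratio of one feature is $\exp(\mu Z_1-\mu^2/2)$. It differs from $1+\mu Z_1$ by $O(\mu^2)$ in $L^2$. By the Cauchy--Schwarz inequality, the above statements on moments therefore also hold under the alternative. Moreover, $\EE_0\{Z_1\psi(\Pb(Z_j))\mid G'\}=c_1\ip e{v_j}$, and $\ip{v_j}{v_k}\to0$ in probability for $j\ne k$. It follows that
$$\EE_\mu(f_j\mid G')=b_j+c_1\mu\one\{j=1\}+o_P(\mu).$$
It also follows that, given $G'$, the covariance matrix of $(f_1,f_2,f_3)$ tends to the identity in probability, and that the third absolute moments are bounded in probability.

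Let $N_j=L^{-1/2}\{Q_j-\EE_\mu(Q_j\mid G')\}$. By Lyapunov's theorem, the conditional law of $(N_1,N_2,N_3)$ given $G'$ tends in probability to the standard normal law on $\mathbb R^3$. The vector $(A_1,A_2,A_3)$ has the same limit. Indeed, its terms with $k\le3$ are negligible, and given $v_2,v_3$ Lyapunov's theorem applies to the other terms by \eqref{eq:rho}. As the $A_j$ are functions of $G'$, the six variables are asymptotically independent. By lemma \ref{lem:b},
\begin{equation}\label{eq:Q}
\frac{Q_j}L-\bar b=\frac{N_j}{\sqrt L}-\frac{c_2A_j}{\sqrt{nw}}+c_1\mu\one\{j=1\}+o_P\Big(\mu+\frac1{\sqrt{nw}}\Big).
\end{equation}

Put $\sigma^2=1/L+c_2^2/(nw)$ and $Y_j=(Q_j/L-\bar b)/\sigma$ for $1\le j\le w$. By passing to subsequences we may assume that $\mu/\sigma$ has a limit in $[0,\infty]$. If the limit is infinite, then $\EE p\le1/w+\PP(Y_2\ge Y_1)\to0$ by \eqref{eq:Q}, which agrees with (a).

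If the limit is finite, then $(Y_1-c_1\mu/\sigma,Y_2,Y_3)$ is asymptotically standard normal. We now use the second-moment argument of \citet{hoeffding52}. Since $Y_2,\dots,Y_w$ are exchangeable, their empirical distribution function at any point $y$ has mean tending to $\Phi(y)$ and variance tending to zero. It therefore converges uniformly to $\Phi$ in probability. Thus $p-\Pb(Y_1)\to0$ in probability, and (a) follows. Under the assumptions of (c), \eqref{eq:Q} reads $Y_1=-A+o_P(1)$, which proves (c).

For (b), take $g_2,g_3$ independent and uniform and replace $P_{jl}$ by $u(g_jX_l)$. The null mean of $\psi(u(g_jX_l))$ given $g_j$ does not depend on $g_j$. So \eqref{eq:Q} holds without the terms containing $w$. Repeat the last two paragraphs with $\sigma^2=1/L$, using the conditional distribution function of $Y_2$ given the data in place of the empirical one.
\end{proof}

The proof of (b) uses only the group property and the fact that $u-\Pb(Z)$ and $\rho$ tend to zero in probability. It therefore also applies to subgroups of growing order whose vectors $g^{-1}e$ are orthogonal, the oracle subgroups of \citet{kh}. An example in the one-sample design, for $n$ a power of two, is given by the rows of a Sylvester--Hadamard matrix. These $n$ sign flips have the limiting power in (b) however fast $L$ grows. With $n$ random sign flips the efficiency tends to zero as soon as $L/n^2\to\infty$. The \emph{p}-values are equally coarse in the two cases, so discreteness is not the cause of the loss.

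\section{Arbitrary groups}\label{sec:groups}

For normal data, the outcome of the test can be governed by one particular function of the transformations. We now show that for other data it can be governed by any function with the symmetry that exactness requires. In this section and the next, $G$ is any group of order $M$, sampling is without replacement, $3\le w\le M-3$ and $\psi(y)=-\log y$. We identify $G'$ with the set of its entries.

\begin{definition}
A set $S\subseteq G$ of size $w$ is \emph{free} if $Sz\ne S$ for all $z\ne id$. A \emph{labelling} assigns to each free $S$ a bijection $\ell_S:S\to\{1,\dots,w\}$, such that $\ell_{Sz}(yz)=\ell_S(y)$ for all $y\in S$ and $z\in G$.
\end{definition}

To obtain a labelling, choose the bijection arbitrarily for one set in each class of translates.

\begin{lemma}\label{lem:free}
The set $G'$ is free with probability at least $1-3/\sqrt M$. Given that it is free, $\ell_{G'}(id)$ is uniform on $\{1,\dots,w\}$ for every labelling.
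\end{lemma}

\begin{proof}
We may assume $M\ge9$ for the first claim. A uniform right translate of $G'$ is a uniform subset $S$ of size $w$, and it is free if and only if $G'$ is. Let $z$ have order $d\ge2$. If $Sz=S$, then $S$ is a union of $w/d$ cosets of the subgroup generated by $z$. Since $\binom{M/d}{w/d}^d\le\binom Mw$, this has probability at most $\binom Mw^{-1/2}$. Sum over $z$ and use $\binom Mw\ge\binom M3\ge M^3/9$.

The free sets containing $id$ fall into classes $\{Sy^{-1}:y\in S\}$ of size $w$. In each class, $\ell_{Sy^{-1}}(id)=\ell_S(y)$ takes every value once. This proves the second claim.
\end{proof}

Let $\mathcal O$ be the set of orderings of $G$. A feature will be a pair $(h,o)\in G\times\mathcal O$, with $g(h,o)=(gh,o)$. The statistic $T(h,o)$ is minus the position of $h$ in $o$. For the permutation group one may think of $h$ as the ranks of a sample, and of $o$ as a covariate that specifies a rank statistic.

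\begin{theorem}\label{thm:groups}
Let $G$ have order $M$, let $3\le w\le M-3$, and use sampling without replacement and Fisher's function. For every labelling there are laws $F_0$ and $F_1$ on $G\times\mathcal O$, with $F_0$ invariant under $G$, such that the following holds for $L$ independent features as $L\to\infty$.
\begin{enumerate}
\item[(a)] Under both laws, $\PP\{p=\ell_S(id)/w\mid G'=S\}\to1$ for every free $S$ containing $id$.
\item[(b)] Under $F_1$ we have $\PP(p_G=1/M)\to1$, whereas for every $\alpha\in(0,1)$,
$$\limsup\PP(p\le\alpha)\le\alpha+3/\sqrt M .$$
\end{enumerate}
\end{theorem}

Thus, in a large group, leaving out three random elements can turn a consistent test into one whose power hardly exceeds its level. The proof rests on the fact that the mean scores can be perturbed separately within every subset. For $y\in S$, let $r_o(y,S)$ be the position of $y$ among the elements of $S$ in the ordering $o$.

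\begin{lemma}\label{lem:span}
Let $\chi(S,y)$ be defined for $\#S=w$ and $y\in S$, with $\sum_{y\in S}\chi(S,y)=0$ for each $S$. Then there are $\epsilon>0$ and a law $\nu$ on $\mathcal O$ such that, for all $S$ and $y\in S$,
$$\EE_\nu\,\psi\big(r_o(y,S)/w\big)=\frac1w\sum_{k=1}^w\psi(k/w)+\epsilon\chi(S,y).$$
\end{lemma}

\begin{proof}
The uniform law on $\mathcal O$ gives the constant term and has full support. So it suffices to find a signed measure of total mass zero under which $\psi(r_o(y,S)/w)$ integrates to $\chi(S,y)$. By linearity we may assume that $\chi(S_0,x)=1$ and $\chi(S_0,x')=-1$ for one set $S_0$ and two of its elements, and that $\chi$ vanishes otherwise. Put $W=S_0\setminus\{x,x'\}$.

For each $U\subseteq W$ take an ordering that begins with the elements of $U$, followed by $x$ and then $x'$, and give it mass $(-1)^{\#U}$. Give the opposite mass to the same ordering with $x$ and $x'$ interchanged. This pair contributes nothing at $(S,y)$ unless $x,x'\in S$ and $y\in\{x,x'\}$. In that case it contributes
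$$(-1)^{\#U}\log\frac{i+2}{i+1},\qquad i=\#(S\cap U),$$
at $y=x$, and the negative of this at $y=x'$.

If some element of $W$ is not in $S$, then adding that element to $U$ or removing it reverses the sign, so the sum over $U$ is zero. Otherwise $S=S_0$, and the sum at $y=x$ is
$$\sum_{i=0}^{w-2}(-1)^i\binom{w-2}i\log\frac{i+2}{i+1}=\int_0^\infty\exp(-t)\{1-\exp(-t)\}^{w-1}\frac{dt}t>0 .$$
Here we used Frullani's formula $\log(b/a)=\int_0^\infty\{\exp(-at)-\exp(-bt)\}\,dt/t$. Dividing the signed measure by this number completes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:groups}]
Apply lemma \ref{lem:span} with $\chi(S,y)=(w+1)/2-\ell_S(y)$ for free $S$ and $\chi(S,y)=0$ for other $S$. Under $F_0$, let $h$ be uniform and let $o$ be independent with law $\nu$. This law is invariant under $G$. Given $G'=S$, we have $wP_{j1}=r_o(g_jh,Sh)$ and $\chi(Sh,g_jh)=\chi(S,g_j)$. So for free $S$, the conditional mean of $\psi(P_{j1})$ is a strictly decreasing function of $\ell_S(g_j)$.

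Let $F_*$ be the law under which $h=id$ and $o$ is uniform over the orderings that begin with $id$. Put $F_1=(1-\tau)F_0+\tau F_*$. There are finitely many sets $S$, so for small $\tau>0$ the strict ordering of the conditional means is the same under $F_1$. Part (a) now follows from the law of large numbers.

With the whole group, the mean of $\psi(u(gX_1))$ does not depend on $g$ under $F_0$. Under $F_*$ it is strictly largest at $g=id$, and hence also under $F_1$. The law of large numbers gives $\PP(p_G=1/M)\to1$. The last claim follows from (a) and lemma \ref{lem:free}.
\end{proof}

\section{Applications}\label{sec:app}

Suppose that $m$ independent data sets are each tested by nonparametric combination, and that the procedure of \citet{bh} is applied to the resulting \emph{p}-values $p_1,\dots,p_m$. It rejects the hypotheses with $p_i\le\alpha R/m$, where $R$ is the largest integer for which at least $R$ of the \emph{p}-values meet this bound.

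If the whole group is used, or if the permutations are drawn independently for each hypothesis as in \citet{fbr}, then the $p_i$ are independent and the false discovery rate (FDR) is at most $\alpha$. In practice one list $G'$ is often used for all hypotheses. Sharing a Monte Carlo reference sample in this way is known to preserve FDR control \citep{bates}. For combined tests, sharing $G'$ can be nearly as harmful as arbitrary dependence.

\begin{proposition}\label{prop:bh}
In the setting of theorem \ref{thm:groups}, let $\alpha=r/w$ for an integer $1\le r<w$, and let $m=r!$. There are $m$ independent data sets of $L$ independent features each, all satisfying the null hypothesis, such that with a shared $G'$,
$$\liminf_{L\to\infty}\mathrm{FDR}\ge\Big(1-\frac3{\sqrt M}\Big)\min\Big\{1,\;\frac1w\sum_{k=1}^r\Big\lfloor\frac rk\Big\rfloor\Big\}.$$
For any data and any $m$, $\mathrm{FDR}\le\alpha\sum_{k=1}^r1/k$.
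\end{proposition}

The second entry of the minimum is at least $\alpha(\sum_{k\le r}1/k-1)$. In particular, for any rational $\alpha\in(0,1)$ the FDR can be made arbitrarily close to one by taking $w$ and $M$ large. The upper bound is the argument of \citet{by} on a grid, and the pattern of \emph{p}-values used for the lower bound is that of \citet{hommel}. Theorem \ref{thm:groups} allows us to produce this pattern from independent data.

\begin{proof}
Choose disjoint sets $\Lambda_1,\dots,\Lambda_r\subseteq\{1,\dots,w\}$ with $\#\Lambda_k\le r/k$ and total size $\min\{w,\sum_k\lfloor r/k\rfloor\}$. Choose permutations $\sigma_1,\dots,\sigma_m$ of $\{1,\dots,w\}$ such that, for every nonempty $\Lambda_k$, the element $\sigma_i^{-1}(k)$ runs cyclically through $\Lambda_k$ as $i$ increases. This is possible because the $\Lambda_k$ are disjoint. Fix a labelling $\ell$ and give data set $i$ the law $F_0$ belonging to the labelling $\sigma_i\circ\ell$.

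Suppose that $G'$ is free and $\ell_{G'}(id)\in\Lambda_k$. With probability tending to one, $m/\#\Lambda_k\ge mk/r$ of the \emph{p}-values then equal $k/w=\alpha k/r$. So at least one hypothesis is rejected, and all rejections are false. Lemma \ref{lem:free} gives the lower bound.

If hypothesis $i$ is rejected, then $p_i\le\alpha$ and $1/R\le\alpha/(mp_i)$. For a true hypothesis, $wp_i$ is stochastically at least as large as a uniform variable on $\{1,\dots,w\}$. Hence $\EE(\one\{p_i\le\alpha\}/p_i)\le\sum_{k\le r}1/k$. Summing over the true hypotheses gives the upper bound.
\end{proof}

\section*{Discussion}

A random sample from a group has the symmetry of the group only on average. That suffices for the level of a test. It does not suffice for power when the asymmetry of the sample enters many features in the same way. The number of permutations for a combined test should therefore be chosen with regard to the number of features. In the normal model with Fisher's function, the limiting efficiency is $90\%$ at $w\approx3.2L/n$.

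Our bounds concern the procedure of definition \ref{def:npc}, and the loss can be avoided by changing it. One option is to use a subgroup, for which all $b_j$ are equal. Another is to replace the $P_{jl}$ by parametric \emph{p}-values, as \citet{winkler} do for computational reasons. The combined statistic is then fixed and \eqref{eq:fixed} applies.

Theorem \ref{thm:normal} is asymptotic and assumes independent features and one-sided partial tests. We have not determined the threshold for dependent features or two-sided tests. The laws in theorem \ref{thm:groups} are constructed for the purpose and may need a very large $L$. They show that a general guarantee on power must involve either the number of features or assumptions on their distribution.

\end{document}
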